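\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\vy}{\vec{y}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sign Flips and Swaps Suffice to Show that Optimal One-Layer Linear Self-Attention is One Step of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{mahankali2024} proved that every global minimizer of the pre-training loss of a one-layer linear transformer, on noisy Gaussian linear regression data, performs one step of gradient descent (GD). We give a short proof of this theorem, including its formula for the learning rate. The output of any such transformer is a linear combination of fixed cubic features of the prompt. Negating one coordinate of the covariates, or swapping two, shows that the residual of the best GD step is orthogonal to each feature. The theorem then follows from the Pythagorean identity. The proof needs no derivatives of the loss, no matrix-valued moments and no convexity argument, and it applies to any number of heads. We also recover the companion theorems for non-isotropic covariates and nonlinear target functions.
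\end{abstract}

\section{Introduction}

A language model is said to learn in context when it solves a new task from examples in its prompt, with its weights held fixed \citep{brown2020}. Linear regression has become the standard setting in which to ask what algorithm such a model runs \citep{garg2022, akyurek2023}. The prompt contains pairs $(x_1, y_1), \ldots, (x_n, y_n)$ labeled by a hidden linear function, followed by a query $x_{n+1}$ whose label is to be predicted.

For one layer of linear self-attention, the answer is known. \citet{vonoswald2023} constructed weights with which the layer predicts
\begin{align} \label{eq:gd}
\hat{y} = \eta \sum_{i=1}^n y_i x_i^\top x_{n+1} \,,
\end{align}
which is the result of one step of GD, and they observed that training finds this predictor. \citet[Theorem 1]{mahankali2024} proved that on isotropic Gaussian data, every global minimizer of the pre-training loss computes \Cref{eq:gd}, and they identified $\eta$.

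\textbf{Contributions.} We give a simpler proof of this theorem, which appears in full in \Cref{sec:main}. Choose the scalar $\eta$ in \Cref{eq:gd} by least squares, and let $r$ be the residual. Every transformer outputs a linear combination of the same cubic features, so it is enough to check that $r$ is orthogonal to each of them. All but $d$ of the features change sign when a suitable coordinate of the covariates is negated, while $r$ does not. The other $d$ features are exchanged by swaps of coordinates, so they have equal inner products with $r$. These inner products sum to zero by the choice of $\eta$.

This one check shows both that a minimizer exists and that all minimizers compute \Cref{eq:gd}, with no restriction on the weights. It also covers multi-head attention. In \Cref{sec:cov,sec:nonlinear} we derive the other two theorems of \citet{mahankali2024}, the second for a larger class of target functions.

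\textbf{Related Works.} The proof of \citet{mahankali2024} goes through four lemmas. It rewrites the loss as a distance to the ridge estimator, and then replaces that estimator by a GD step by showing that two non-convex functions have the same gradients everywhere. The gradients are compared block by block, using the vanishing of odd moments of the labels and the fact that two matrix-valued moments are multiples of the identity. We keep their idea that symmetry leaves only one scalar equation, which determines $\eta$. By applying symmetry directly to the residual, we avoid all four lemmas.

Other proofs proceed by computation. \citet{ahn2023} split the noiseless loss into components that are convex after a change of variables, and use Gaussian moments to verify that their gradients vanish at a candidate. They also use invariances of the prompt distribution elsewhere in their analysis, notably for deeper models. \citet{li2024} reduce attention to pre-conditioned GD using odd moments, solve for the best pre-conditioner, and obtain uniqueness from strong convexity. \citet{zhang2024block} find the minimizers when a linear MLP and a non-centered prior are added, and \citet{zhang2024trained} prove convergence of gradient flow. These works also treat covariances or training dynamics that our argument does not address.

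The closest arguments in spirit concern reduced attention models. For a ridge-penalized classification loss, \citet[Section 3.1]{rysmakhanov2026} combine strict convexity with rotation invariance to show that the optimal weight matrix is a multiple of the identity and that the remaining weight vector is zero. \citet[Appendix E.3]{gu2026} use rotation invariance and strict convexity for predictors of the form $x_{n+1}^\top W \sum_i y_i x_i$. The theorem considered here is about the full, unpenalized model, whose loss is non-convex and whose optimal weights are not unique. Our proof needs neither a reduction to a smaller model nor a separate uniqueness argument.

The individual tools that we use are known. Linear attention is viewed as a linear model on cubic features by \citet{yau2024}, \citet{lu2025} and \citet{zhang2025}. The last of these finds the multi-head optimum with certain weight blocks set to zero. \citet{wu2026} use sign flips and coordinate swaps to constrain the training trajectory of a transformer on a nearest neighbor task. The principle behind our lemma, that invariant functions are orthogonal to functions whose group average is zero, is classical; see for example \citet{elesedy2021}.

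\section{Setup} \label{sec:setup}

We use the model and data of \citet{mahankali2024}. Fix integers $n, d \geq 1$ and a noise level $\sigma > 0$, and write $[d] = \{1, \ldots, d\}$.

\textbf{One-Layer Transformer with Linear Self-Attention.} The \textit{prompt} $(x_1, y_1, \ldots, x_n, y_n, x_{n+1})$ is encoded by the column vectors $v_i = (x_i, y_i) \in \R^{d+1}$ for $i \in [n]$, and $v_{n+1} = (x_{n+1}, 0)$. The parameters are arbitrary key, query and value matrices $W_K, W_Q, W_V \in \R^{(d+1) \times (d+1)}$ and a readout vector $h \in \R^{d+1}$. The output is
\begin{align} \label{eq:output}
\hat{y} = h^\top \sum_{i=1}^n (W_V v_i)(v_i^\top W_K^\top W_Q v_{n+1}) \,.
\end{align}

\textbf{Linear Regression Data Distribution.} Draw $w, x_1, \ldots, x_{n+1} \sim \calN(0, I_d)$ and $\epsilon_1, \ldots, \epsilon_{n+1} \sim \calN(0, \sigma^2)$, all independently, and let $y_i = w^\top x_i + \epsilon_i$. Every polynomial in the data has finite moments. Since $\sigma > 0$, the prompt has an everywhere positive density. Hence a polynomial in the prompt that vanishes almost surely vanishes identically.

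\textbf{Loss Function.} The pre-training loss is $L(W_K, W_Q, W_V, h) = \E[(y_{n+1} - \hat{y})^2]$.

\textbf{Additional Notation.} We write $x_{i,l}$ and $v_{i,j}$ for the coordinates of $x_i$ and $v_i$. Let $X \in \R^{n \times d}$ have rows $x_1^\top, \ldots, x_n^\top$, and let $\vy = (y_1, \ldots, y_n)$. The ridge estimator $\hat{w} = (X^\top X + \sigma^2 I_d)^{-1} X^\top \vy$ is the minimizer of $\|Xu - \vy\|^2 + \sigma^2 \|u\|^2$ over $u \in \R^d$. Finally, let
\begin{align}
g = \sum_{i=1}^n y_i x_i^\top x_{n+1} = x_{n+1}^\top X^\top \vy \,.
\end{align}
This is a nonzero polynomial in the prompt, so $\E[g^2] > 0$. One step of GD on $\frac{1}{2}\|Xu - \vy\|^2$ with learning rate $\eta$ moves $u = 0$ to $\eta X^\top \vy$, and therefore predicts $\eta g$ at the query.

\section{Main Result for Linear Models} \label{sec:main}

\begin{theorem}[Global Minimizers for Linear Data; \citealp{mahankali2024}] \label{thm:main}
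The loss $L$ attains its minimum. The parameters $(W_K, W_Q, W_V, h)$ are a global minimizer if and only if the transformer outputs $\eta \sum_{i=1}^n y_i x_i^\top x_{n+1}$ on every prompt, where $\eta = \E[y_{n+1} g] / \E[g^2]$. This learning rate satisfies
\begin{align} \label{eq:eta}
\eta = \frac{\E[\hat{w}^\top X^\top \vy]}{\E[\vy^\top X X^\top \vy]} > 0 \,.
\end{align}
\end{theorem}

As \citet{vonoswald2023} observed, some transformer outputs $\eta g$. Since $v_i^\top v_{n+1} = x_i^\top x_{n+1}$, we may take
\begin{align} \label{eq:construction}
W_K = W_Q = W_V = I_{d+1} \,, \qquad h = (0, \ldots, 0, \eta) \,.
\end{align}
To compare it with the others, expand \Cref{eq:output} in coordinates. Whatever the parameters, $\hat{y}$ is a linear combination, with non-random coefficients, of the features
\begin{align} \label{eq:features}
\phi_{jkl} = \sum_{i=1}^n v_{i,j} \, v_{i,k} \, x_{n+1,l} \,, \qquad j, k \in [d+1], \quad l \in [d] \,.
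\end{align}
Let $r = y_{n+1} - \eta g$ be the residual of the GD step. The definition of $\eta$ says that $\E[rg] = 0$. By symmetry, this one equation makes $r$ orthogonal to every feature.

\begin{lemma} \label{lemma:orthogonal}
For all $j, k \in [d+1]$ and $l \in [d]$, we have $\E[r \phi_{jkl}] = 0$.
\end{lemma}

\begin{proof}[Proof of \Cref{lemma:orthogonal}]
Negating one coordinate, or swapping two coordinates, in all of $w, x_1, \ldots, x_{n+1}$ at once preserves the distribution of the data. It also preserves inner products, so it leaves every $y_i$, and hence $g$ and $r$, unchanged.

Suppose that some $m \in [d]$ occurs an odd number of times among $j, k, l$. Negating coordinate $m$ changes the sign of $r\phi_{jkl}$, so $\E[r \phi_{jkl}] = 0$.

Otherwise $l$ occurs exactly twice, and the remaining index, which occurs once, must be $d+1$. Then $\phi_{jkl}$ equals $g_l := \sum_{i=1}^n y_i x_{i,l} x_{n+1,l}$. Swapping coordinates shows that $\E[r g_1] = \cdots = \E[r g_d]$. These numbers sum to $\E[rg] = 0$, so each is zero.
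\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
For any parameters, $\hat{y} - \eta g$ is a linear combination of the features, so it is orthogonal to $r$ by \Cref{lemma:orthogonal}. Since $y_{n+1} - \hat{y} = r - (\hat{y} - \eta g)$, we obtain
\begin{align} \label{eq:pythagoras}
L(W_K, W_Q, W_V, h) = \E[r^2] + \E[(\hat{y} - \eta g)^2] \,.
\end{align}
The first term does not depend on the parameters, and the second vanishes for those in \Cref{eq:construction}. Thus the minimum is attained, and it is attained exactly when $\hat{y} = \eta g$ almost surely. Both sides are polynomials in the prompt, so this is the same as equality on every prompt.

It remains to write $\eta$ as in \Cref{eq:eta}. Averaging over $x_{n+1}$ and $\epsilon_{n+1}$ gives
\begin{align} \label{eq:num_den}
\E[g^2] = \E[\vy^\top X X^\top \vy] \,, \qquad
\E[y_{n+1} g] = \E[w^\top X^\top \vy] = \E\|Xw\|^2 = nd > 0 \,.
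\end{align}
Given $X$ and $\vy$, the density of $w$ is proportional to $\exp\big(-(\|Xw - \vy\|^2 + \sigma^2\|w\|^2)/(2\sigma^2)\big)$, which is a Gaussian centered at $\hat{w}$. Hence $\E[w^\top X^\top \vy] = \E[\hat{w}^\top X^\top \vy]$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper records consequences and extensions.

\textbf{Multiple Heads.} A multi-head layer with a linear readout outputs a sum of expressions of the form in \Cref{eq:output}. This sum is again a linear combination of the features, and it equals $\eta g$ if one head is as in \Cref{eq:construction} and the others are zero. So \Cref{thm:main} and its proof hold for any number of heads.

\textbf{Value of the Learning Rate.} The proof did not evaluate $\E[g^2]$, but this is easy to do. We have $\E[y_i y_{i'} \mid X] = x_i^\top x_{i'} + \sigma^2 \mathbf{1}\{i = i'\}$, and so
\begin{align}
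\E[g^2] = \sum_{i, i' = 1}^n \E[(x_i^\top x_{i'})^2] + nd\sigma^2 = n(n-1)d + nd(d+2) + nd\sigma^2 \,.
\end{align}
With \Cref{eq:num_den}, this gives $\eta = 1/(n + d + 1 + \sigma^2)$, in agreement with \citet[Theorem 1]{li2024}.

\section{Results for Different Data Covariance Matrices} \label{sec:cov}

The second theorem of \citet{mahankali2024} states that a change of covariance turns the GD step into a pre-conditioned one.

\textbf{Data Distribution.} Let $\Sigma \in \R^{d \times d}$ be positive definite. We modify \Cref{sec:setup} by drawing $x_i \sim \calN(0, \Sigma)$ and $w \sim \calN(0, \Sigma^{-1})$.

\begin{theorem}[Global Minimizers for Non-Isotropic Covariates; \citealp{mahankali2024}] \label{thm:cov}
For this distribution, $L$ attains its minimum. The global minimizers are exactly the transformers that output $\eta \sum_{i=1}^n y_i x_i^\top \Sigma^{-1} x_{n+1}$ on every prompt, where
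\begin{align}
\eta = \frac{\E[\vy^\top X (X^\top X + \sigma^2 \Sigma)^{-1} X^\top \vy]}{\E[\vy^\top X \Sigma^{-1} X^\top \vy]} > 0 \,.
\end{align}
\end{theorem}

This follows from \Cref{thm:main} by the same whitening argument as in their paper, which we give in Appendix~\ref{app:cov}.

\section{Results for Nonlinear Target Functions} \label{sec:nonlinear}

Apart from integrability, \Cref{lemma:orthogonal} uses only that the joint distribution of the covariates and labels is invariant under sign flips and swaps of the coordinates of the covariates. In particular, the labels need not be linear in the covariates.

\textbf{Data Distribution.} Let the $x_i$ and $\epsilon_i$ be as in \Cref{sec:setup}, and let $y_i = f(x_i) + \epsilon_i$ for a random function $f$ that is independent of them.

\begin{assumption} \label{assumption:symmetry}
We have $\E[f(x_1)^4] < \infty$, and at least one of the following holds:
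\begin{enumerate}
\item[(a)] $f \circ R$ has the same distribution as $f$ for every signed permutation matrix $R$;
\item[(b)] $-f$ and $f \circ R$ have the same distribution as $f$ for every orthogonal matrix $R$ with $\det R = 1$.
\end{enumerate}
\end{assumption}

The moment condition is what makes the loss finite at all parameters, and it is implicit in \citet{mahankali2024}. Case (b) is the hypothesis of their third theorem. Case (a) does not require the labels to be symmetric under negation. For instance, it includes $f(x) = \max(0, w^\top x)$ with $w \sim \calN(0, I_d)$. Single-index targets of this kind are studied for reduced attention models by \citet{letey2026} and \citet{gu2026}.

\begin{theorem}[Global Minimizers for Nonlinear Targets] \label{thm:nonlinear}
Under Assumption~\ref{assumption:symmetry}, $L$ attains its minimum. The global minimizers are exactly the transformers that output $\eta \sum_{i=1}^n y_i x_i^\top x_{n+1}$ on every prompt, where
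\begin{align}
\eta = \frac{\E[\overline{u}^\top X^\top \vy]}{\E[\vy^\top X X^\top \vy]} \,, \qquad
\overline{u} = \operatorname*{argmin}_{u \in \R^d} \E[(u^\top x_{n+1} - y_{n+1})^2 \mid X, \vy] \,.
\end{align}
\end{theorem}

In case (a), the argument of \Cref{sec:main} applies directly. Case (b) takes a few more lines, because a single flip or swap has determinant $-1$. Both cases are proved in Appendix~\ref{app:nonlinear}.

\section{Conclusion}

The optimality of one GD step for one layer of linear self-attention comes down to a parity count on three indices. Only $d$ of the cubic features available to the layer are unchanged by all sign flips. Swaps treat these $d$ features alike, and their sum is the GD prediction, up to the learning rate. The argument describes the global minimizers of the population loss, and it does not show that training reaches them. It is also specific to one layer: deeper models compute polynomials of higher degree, among which there are many invariants, so symmetry alone no longer determines the predictor up to a scalar.

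\appendix

\section{Missing Proofs from Section~\ref{sec:cov}} \label{app:cov}

\begin{proof}[Proof of \Cref{thm:cov}]
The pairs $(\Sigma^{-1/2} x_i, y_i)$ have the distribution of \Cref{sec:setup}, with weight vector $\Sigma^{1/2} w$. Their tokens $v_i'$ satisfy $v_i = H v_i'$ for all $i \in [n+1]$, where $H = \operatorname{diag}(\Sigma^{1/2}, 1)$. By \Cref{eq:output}, the transformer $(W_K, W_Q, W_V, h)$ has the same output on the $v_i$ as $(W_K H, W_Q H, W_V H, h)$ has on the $v_i'$. Since $H$ is invertible, this is a loss-preserving bijection between the parameters of the two problems.

We can therefore apply \Cref{thm:main} with $U = X\Sigma^{-1/2}$ in place of $X$ and $\Sigma^{-1/2} x_{n+1}$ in place of $x_{n+1}$. This gives the stated output. It also gives the stated learning rate, because $UU^\top = X \Sigma^{-1} X^\top$ and $U(U^\top U + \sigma^2 I_d)^{-1} U^\top = X (X^\top X + \sigma^2 \Sigma)^{-1} X^\top$.
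\end{proof}

\section{Missing Proofs from Section~\ref{sec:nonlinear}} \label{app:nonlinear}

\begin{proof}[Proof of \Cref{thm:nonlinear}]
The tokens have finite fourth moments, and $x_{n+1}$ is independent of $v_1, \ldots, v_n$, so the labels and features are square integrable. The prompt again has a positive density because of the Gaussian noise. Define $\eta = \E[y_{n+1} g]/\E[g^2]$ and $r = y_{n+1} - \eta g$ as before.

Since $\E[x_{n+1} x_{n+1}^\top \mid X, \vy] = I_d$, we have $\E[g^2] = \E[\vy^\top X X^\top \vy]$ and $\overline{u} = \E[y_{n+1} x_{n+1} \mid X, \vy]$. Thus $\E[y_{n+1} g] = \E[\overline{u}^\top X^\top \vy]$, and $\eta$ has the stated value. It now suffices to show that $\E[r\phi_{jkl}] = 0$ for all $j, k, l$, since the first paragraph of the proof of \Cref{thm:main} then applies.

In either case, let $R$ be one of the matrices named in the assumption. Replacing each $x_i$ by $Rx_i$ and $f$ by $f \circ R^{-1}$ preserves the distribution of the data, and leaves the labels, $g$ and $r$ unchanged. In case (a), these matrices include all flips and swaps, so the proof of \Cref{lemma:orthogonal} applies.

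In case (b), we apply the two symmetries used by \citet{mahankali2024} to the residual. Negating $f$ and all the $\epsilon_i$ preserves the distribution and negates every label, and hence $r$. It leaves $\phi_{jkl}$ unchanged unless exactly one of $j, k$ equals $d+1$. The only inner products $\E[r\phi_{jkl}]$ that could be nonzero are therefore the entries of
\begin{align}
C = \E[r \, X^\top \vy \, x_{n+1}^\top] = \sum_{i=1}^n \E[y_i y_{n+1} x_i x_{n+1}^\top] - \eta \, \E[X^\top \vy \, \vy^\top X] \,.
\end{align}
This matrix is symmetric, because the pairs $(x_i, y_i)$ and $(x_{n+1}, y_{n+1})$ are exchangeable. It satisfies $RCR^\top = C$ for every orthogonal $R$ with $\det R = 1$, so $u^\top C u$ takes the same value at all unit vectors $u$ (for $d = 1$ this is automatic). That value is $\tr(C)/d = \E[rg]/d = 0$. A symmetric matrix whose quadratic form vanishes is zero, so $C = 0$.
\end{proof}

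\end{document}
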